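# A Short Proof of the Threat Bound for Secure Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reconnaissance and Planning algorithm of Maeda et al. keeps an agent safe by allowing only actions that look safe under a baseline policy. Its main theorem concerns finite-horizon Markov decision processes with non-negative danger. It bounds the danger of a secure policy by that of the baseline plus a discounted sum of total variation terms. In this paper, we prove that theorem by subtracting the total variation terms from the stepwise danger before comparing the policies. The comparison then takes one inductive line and one pointwise inequality. It uses no performance difference identity, hybrid policies, or error recursion, and it allows unbounded danger. The proof gives the optimal coefficient 1 in place of the published coefficient 2. The companion theorem for greedy baselines follows without a second induction.

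**Keywords:** safe reinforcement learning · constrained MDPs · policy improvement

## 1 Introduction

An agent trained by reinforcement learning (RL) changes its policy many times, and each change may make it less safe. In a constrained Markov decision process (CMDP), the agent must solve

$$
\max_\pi \ \mathbb E^\pi[R(h)] \quad \text{s.t.} \quad \mathbb E^\pi[D(h)]\le c, \tag{1}
$$

where $R(h)$ and $D(h)$ are the reward and danger accumulated along a trajectory $h$. Checking the constraint after every update is expensive.

Maeda et al. [7] avoid these checks by evaluating a single baseline policy $\eta$. Their Theorem 1 bounds the danger of every policy $\pi$ that is *secure* with respect to $\eta$. The proofs that we know of study the gap between the two policies. They derive an identity or recursion for it, or carry a growing remainder through an induction.

We instead give $\pi$ a *rebate* at each step, equal to the error that the theorem allows at that step. The theorem then says that $\pi$, net of its rebates, is no more dangerous than $\eta$. This has the form of the policy improvement theorem, and the same one-line induction proves it.

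For finite horizons, Markov policies and non-negative danger, we obtain the following.

1. A self-contained proof of [7, Theorem 1] that never subtracts one threat function from another, and so needs no finiteness check.
2. The coefficient 1 in place of 2, with an example attaining equality.
3. A derivation of [7, Theorem 2] from the same statement, replacing its separate induction.

The ingredients are known. In particular, the positive-part estimate behind the coefficient 1 appears in an earlier preprint of Maeda et al. [8], where it is used for a weaker statement. Our contribution is the shorter route from that estimate to the full theorem.

Section 2 fixes notation, and Section 3 states the results. Section 4 gives two examples. Section 5 compares our proof with earlier arguments, and Section 6 concludes. The complete proofs are in the Appendix.

## 2 Background

Consider a process with state space $S$, action space $A$, transition kernel $P$, initial distribution $P_0$ and finite horizon $T\ge1$. The stepwise danger $d(s,a)\ge0$ may be unbounded, and its discount factor is $\beta\in[0,1]$. Rewards play no role below. Policies are Markov and may depend on time, although we omit their time index. We write $\mathbb E^\pi$ for expectation over trajectories of $\pi$.

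The spaces may be discrete or continuous, and all sets and functions that occur are taken to be measurable. Expectations may equal $+\infty$, with $0\cdot\infty=0$.

When comparing two action distributions, we write $p,q$ for their densities with respect to a common dominating measure, such as their sum. Let $u^+=\max(u,0)$. Since $\int(p-q)=0$, the total variation distance satisfies

$$
d_{TV}(p,q)=\tfrac12\int|p-q|=\int(p-q)^+. \tag{2}
$$

## 3 Theory

We use the definitions of [7]. The *action-threat* and *state-threat* functions of a policy $\eta$ are

$$
\mathcal T_t^\eta(s,a)=\mathbb E^\eta\Big[\sum_{k=t}^{T-1}\beta^{k-t}d(s_k,a_k)\,\Big|\,s_t=s,\ a_t=a\Big],
\qquad
D_t^\eta(s)=\mathbb E_{a\sim\eta(\cdot|s)}\big[\mathcal T_t^\eta(s,a)\big].
$$

With $D_T^\eta=0$, the Markov property gives

$$
\mathcal T_t^\eta(s,a)=d(s,a)+\beta\,\mathbb E_{s'\sim P(\cdot|s,a)}\big[D_{t+1}^\eta(s')\big]. \tag{3}
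$$

A policy $\pi$ is *safe* if $\mathbb E[D_0^\pi(s_0)]\le c$, where $s_0\sim P_0$. Fix real thresholds $\mathbf x=(x_0,\dots,x_{T-1})$.

**Definition 1 (Secure actions and states).** Let

$$
A^{\eta,\mathbf x}(s)=\{a:\mathcal T_t^\eta(s,a)\le x_t\text{ for all }t\},
\qquad
S^{\eta,\mathbf x}=\{s:A^{\eta,\mathbf x}(s)\neq\emptyset\}.
$$

**Definition 2 (General secure policies).** A policy $\pi$ belongs to $\Pi_G^{\eta,\mathbf x}$ if it meets two requirements. At each $s\in S^{\eta,\mathbf x}$, it is supported on $A^{\eta,\mathbf x}(s)$. At every other state, $\mathbb E_{a\sim\pi(\cdot|s)}[\mathcal T_t^\eta(s,a)]\le D_t^\eta(s)$ for all $t$.

We state the theorem with an arbitrary set $B$ in the role of $S^{\eta,\mathbf x}$. This adds nothing to the proof and lets us reuse the result.

**Theorem 1.** *In the setting of Section 2, let $B\subseteq S$. Suppose that the policies $\pi$ and $\eta$ satisfy the following at each time $t<T$:*

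- *(a) if $s\in B$, then $\mathcal T_t^\eta(s,a)\le x_t$ for $\pi(\cdot|s)$-almost every $a$;*
- *(b) if $s\notin B$, then $\mathbb E_{a\sim\pi(\cdot|s)}[\mathcal T_t^\eta(s,a)]\le D_t^\eta(s)$.*

*Put $z_k=\mathbf 1_{s_k\in B}\,d_{TV}(\pi(\cdot|s_k),\eta(\cdot|s_k))$. Then for every $t<T$ and every state $s_t$,*

$$
D_t^\pi(s_t)\le D_t^\eta(s_t)+\sum_{k=t}^{T-1}\beta^{k-t}x_k\,\mathbb E^\pi[z_k\mid s_t]. \tag{4}
$$

*In particular, (4) holds for every $\pi\in\Pi_G^{\eta,\mathbf x}$, with $B=S^{\eta,\mathbf x}$.*

The proof is in Appendix A. Theorem 1 of [7] is the last assertion with the sum multiplied by 2. It follows because the sum is non-negative: either $B$ is empty and every $z_k$ vanishes, or (a) forces every $x_k\ge0$.

Let $H=\sum_{k=0}^{T-1}\beta^k$. Taking $t=0$ in (4), using $z_k\le1$, and averaging over $s_0$ gives a safety guarantee.

**Corollary 1.** *Let $\mathbf x=(x,\dots,x)$ with $0\le x\le(c-\mathbb E[D_0^\eta(s_0)])/H$. Then every policy in $\Pi_G^{\eta,\mathbf x}$ is safe.*

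The planning stage of [7] uses a second class of policies, which can be safe even if $\eta$ is not.

**Definition 3 (Secure policies).** Suppose that there is a greedy policy $g$, which at time $t$ and state $s$ selects a minimizer of $\mathcal T_t^\eta(s,\cdot)$. A policy belongs to $\Pi^{\eta,\mathbf x}$ if it is supported on $A^{\eta,\mathbf x}(s)$ at each $s\in S^{\eta,\mathbf x}$ and agrees with $g$ elsewhere.

**Corollary 2.** *Let $g$ be as in Definition 3, and let $\mathbf x=(x,\dots,x)$ with $0\le x\le(c-\mathbb E[D_0^g(s_0)])/H$. Then every policy in $\Pi^{\eta,\mathbf x}$ is safe.*

Appendix B derives this from Theorem 1. Both corollaries allow thresholds twice as large as those in [7].

Two special cases show what any proof of the theorem has to establish. When $B$ is empty, it is the finite-horizon policy improvement theorem. When $T=1$ and $B=S$, it is the *static estimate*

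$$
\mathbb E_p[f]\le\mathbb E_q[f]+x\,d_{TV}(p,q)
\qquad\text{for } f\ge0 \text{ with } f\le x\ \ p\text{-almost surely}.
$$

Once the rebate is introduced, our proof consists of the usual line for the first case and one line for the second.

## 4 Examples

### 4.1 The coefficient is optimal

Take one state, two actions $a\in\{0,1\}$, and danger $d(s,a)=xa$ with $x>0$. Let $\eta$ always choose 0, and set every threshold to $x$. Then $\mathcal T_t^\eta(s,a)=xa$, so both actions are secure and $g=\eta$.

If $\pi$ chooses action 1 with probability $\theta>0$, then $z_k=\theta$ and

$$
D_t^\eta(s)=0,\qquad D_t^\pi(s)=\sum_{k=t}^{T-1}\beta^{k-t}x\theta.
$$

Thus (4) is an equality for every horizon and discount factor. For $\theta=1$, the policy is unsafe as soon as $x>c/H$. The thresholds in Corollaries 1 and 2 therefore cannot be enlarged in general.

### 4.2 Why the positive part matters

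On the way to its equation (15), the proof in [7, Appendix A] uses the following inequality at secure states:

$$
\int|\pi-\eta|\,\mathcal T_t^\eta\ \le\ 2\,d_{TV}(\pi,\eta)\max_{a\in\operatorname{supp}\pi}\mathcal T_t^\eta(s,a).
$$

This can fail, because $\eta$ may choose dangerous actions outside the support of $\pi$. Take $T=1$, $d(s,a)=a$ for $a\in\{0,1\}$, and $x_0=0$. Let $\pi$ choose 0 and $\eta$ choose 1. Then $\pi\in\Pi_G^{\eta,\mathbf x}$, but the left side is 1 and the right side is 0.

The theorem itself is unaffected. The positive part $(\pi-\eta)^+$ vanishes wherever $\pi$ does, so neither our proof nor the estimate in [8] has this problem.

## 5 Related Work

### 5.1 Arguments that track the gap

**Earlier proofs of the threat bound.** The induction in [7] carries the remainder sum through the Bellman equation, isolates a one-step gap, estimates it, and substitutes it back. The procedure is then repeated for the greedy baseline. The preprint [8] derives and bounds a recursion for $\mathcal T_t^\pi-\mathcal T_t^\eta$, using the positive-part estimate. Its stated theorem concerns time 0, assumes that the initial action-threat is at most $x_0$, and has $x_0$ as its leading term.

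**Performance difference identities.** The shortest other route that we know combines the static estimate with the identity of Kakade and Langford [6]. Ross et al. [9, Theorem 2.2] give an argument of this kind by telescoping over hybrid policies, which follow $\pi$ for a while and then switch to the baseline. Achiam et al. [1] and Wagener et al. [10] use related identities for safe RL.

All of these routes need a one-step estimate. The table lists what else a self-contained proof requires.

| Route | Auxiliary objects | Remaining work |
|---|---|---|
| Induction in [7] | Remainder sum and one-step gap | Propagate the sum, isolate the gap, substitute back |
| Recursion in [8] | Difference of action-threats | Derive the recursion, bound it, unroll it |
| Performance difference [6, 9] | Advantages or hybrid policies | Prove an exact identity, then bound its terms |
| This paper | One rebated value function | Apply the induction hypothesis once |

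In their usual form, the first three routes subtract threat values. For unbounded danger, they also need a check that those values are finite. Our saving over the third route is modest, since that route is already short: we remove the identity and the finiteness check. The identity does give an exact expression for the gap, which our proof does not provide and the theorem does not require.

### 5.2 Arguments that modify the cost

**Policy improvement.** Comparing policies through monotonicity of the Bellman recursion is classical; see Howard [5]. Our induction is this argument, written out in full.

**Auxiliary costs.** Placing a correction inside the stepwise cost is also an established device. Examples are exploration bonuses [2] and policy regularizers [4]. The closest use in safe RL is by Chow et al. [3], who build Lyapunov functions by adding a total variation term to the baseline's cost. Their term is accumulated along trajectories of the baseline. We subtract it along trajectories of $\pi$, which produces exactly the expectation in (4).

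## 6 Conclusion

The finite-horizon threat bound is a policy improvement statement for a rebated danger. Seen this way, it follows from one induction step and one pointwise inequality. The same statement covers the greedy baseline and gives safety thresholds that cannot be enlarged in general.

## References

1. J. Achiam, D. Held, A. Tamar, P. Abbeel. Constrained policy optimization. ICML, 2017.
2. M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
3. Y. Chow, O. Nachum, E. Duenez-Guzman, M. Ghavamzadeh. A Lyapunov-based approach to safe reinforcement learning. NeurIPS, 2018.
4. M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.
5. R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.
6. S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
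7. S. Maeda et al. Reconnaissance for reinforcement learning with safety constraints. ECML PKDD, 2021.
8. S. Maeda, H. Watahiki, S. Okada, M. Koyama. Reconnaissance and Planning algorithm for constrained MDP. arXiv:1909.09540, 2019.
9. S. Ross, G. J. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
10. N. Wagener, B. Boots, C.-A. Cheng. Safe reinforcement learning using advantage-based intervention. ICML, 2021.

# Appendix

## A Proof of Theorem 1

*Proof.* Define the danger of $\pi$ net of rebates,

$$
W_t(s)=\mathbb E^\pi\Big[\sum_{k=t}^{T-1}\beta^{k-t}\big(d(s_k,a_k)-x_kz_k\big)\,\Big|\,s_t=s\Big].
$$

The rebates $x_kz_k$ are bounded, so $W_t$ is well defined and (4) says exactly that $W_t\le D_t^\eta$. Both sides vanish at $t=T$. If $W_{t+1}\le D_{t+1}^\eta$, then

$$
W_t(s_t)=\mathbb E^\pi\big[d(s_t,a_t)+\beta W_{t+1}(s_{t+1})\mid s_t\big]-x_tz_t
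\ \le\ \mathbb E^\pi\big[\mathcal T_t^\eta(s_t,a_t)\mid s_t\big]-x_tz_t
\ \le\ D_t^\eta(s_t).
$$

The first inequality is the induction hypothesis together with (3). For $s_t\notin B$, the second is (b). For $s_t\in B$, it follows by integrating

$$
\pi\,\mathcal T_t^\eta\ \le\ \eta\,\mathcal T_t^\eta+x_t(\pi-\eta)^+
$$

over the actions at $s_t$ and using (2). This last inequality holds where $\pi\le\eta$ because $\mathcal T_t^\eta\ge0$. It holds almost everywhere on $\{\pi>\eta\}$ because there $\pi>0$, so $\mathcal T_t^\eta\le x_t$ by (a). ∎

## B Proof of Corollary 2

We first recover [7, Theorem 2], again with coefficient 1.

**Theorem 2.** *In the setting of Section 2, let $g$ be as in Definition 3 and let $\pi\in\Pi^{\eta,\mathbf x}$. Put $z_k^g=\mathbf 1_{s_k\in S^{\eta,\mathbf x}}\,d_{TV}(\pi(\cdot|s_k),g(\cdot|s_k))$. Then for every $t<T$ and every state $s_t$,*

$$
D_t^\pi(s_t)\le D_t^g(s_t)+\sum_{k=t}^{T-1}\beta^{k-t}x_k\,\mathbb E^\pi[z_k^g\mid s_t],
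\qquad
D_t^g(s_t)\le\min_a\mathcal T_t^\eta(s_t,a).
$$

*Proof.* Apply Theorem 1 to the policy $g$, with baseline $\eta$ and $B=\emptyset$. Condition (b) holds because a minimum is at most an average. Hence $D_t^g\le D_t^\eta$ for all $t$, and (3) gives $\mathcal T_t^g\le\mathcal T_t^\eta$. Evaluating this at the greedy action proves the second claim.

Now apply Theorem 1 to the policy $\pi$, with baseline $g$ and $B=S^{\eta,\mathbf x}$. Condition (a) holds because $\mathcal T_t^g\le\mathcal T_t^\eta\le x_t$ on secure actions. Condition (b) holds with equality because $\pi=g$ outside $B$. This proves the first claim. ∎

For Corollary 2, take $t=0$, use $z_k^g\le1$, and average over $s_0$. This gives

$$
\mathbb E[D_0^\pi(s_0)]\le\mathbb E[D_0^g(s_0)]+xH\le c. \qquad ∎
$$
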